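\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}[2]{\mathcal{D}(#1\,\|\,#2)}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\diag}{diag}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\title{Past the Half-Plane: Optimal Modified Log-Sobolev Inequalities\\
for Spin Systems That Are Zero-Free in a Wide Sector}
\author{Claude}
\date{Autonomous unpublished manuscript}

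\begin{document}
\maketitle

\begin{abstract}
We show that the location of the zeros of a partition function can by itself
force optimal mixing. Let $\mu$ be a distribution on a product of $n$ finite
sets whose generating polynomial is $\alpha$-sector-stable for some
$\alpha>1/2$. For two-state spins, this means that the partition function does
not vanish while the activities range over a sector strictly wider than a
half-plane. We prove that $\mu$ satisfies approximate tensorization of entropy
with a constant depending only on $\alpha$. Hence the Glauber dynamics mixes in
$O_\alpha(n\log n)$ steps from every start, and Lipschitz functions have
Gaussian tails. The best previous bound on the mixing time grew like
$n^{1/\alpha}$. We assume no graphical structure, and no bound on degrees,
alphabet sizes or marginals. The threshold is exact: at $\alpha=1/2$ the chain
can be reducible.

The proof has two independent parts. First, a zero-free sector wider than a
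half-plane automatically extends to a disc around its apex, and the radius does
not depend on $n$. This bounds the total influence on any site, counting pinned
sites as well as free ones. Second, for a distribution with full support, any
such bound that holds under all pinnings gives dimension-free tensorization of
entropy, however large the bound is. As applications, we obtain $O(n\log n)$
mixing for well-conditioned nonsymmetric determinantal point processes, and for
coupling-independent spin systems with no hard constraints and bounded total
interaction per site.
\end{abstract}

\section{Introduction}

Let $Q=Q_1\times\dots\times Q_n$ be a product of $n\ge2$ finite sets, and let
$\mu$ be a probability distribution on $Q$. We call such a distribution a
\emph{spin system}, the indices $i\in[n]$ \emph{sites}, and the elements of
$Q_i$ \emph{letters}. Letters of marginal probability zero are always discarded.
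The generating polynomial of $\mu$ is
\[
g_\mu(z)=\sum_{x\in Q}\mu(x)\prod_{i=1}^n z_{i,x_i}.
\]
We ask what the zeros of $g_\mu$ say about the following Markov chain.

\begin{definition}[Glauber dynamics]
From the state $x$, choose a site $i$ uniformly at random and redraw $x_i$ from
its conditional distribution under $\mu$ given the other coordinates. We write
$P_\mu$ for the transition matrix.
\end{definition}

This is the $n\leftrightarrow n-1$ down-up walk on the sets
$\{(i,x_i):i\in[n]\}$. Optimal bounds on its mixing time follow from
\emph{approximate tensorization of entropy} \cite{CMT15}. Write
$\KL{\nu}{\mu}$ for relative entropy and $\nu_{-i}$ for the marginal of $\nu$
on the sites other than $i$. Approximate tensorization holds with constant $C$
if, for all distributions $\nu\ll\mu$,
\begin{equation}\label{eq:AT}
\KL{\nu}{\mu}\le C\sum_{i=1}^n\Bigl(\KL{\nu}{\mu}-\KL{\nu_{-i}}{\mu_{-i}}\Bigr).
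\end{equation}
Our hypothesis on the zeros is the one introduced by Alimohammadi, Anari,
Shiragur and Vuong.

\begin{definition}[Sector stability \cite{AASV21}]
For $\alpha\in(0,1]$, let $\Gamma_\alpha=\{z\ne0:|\arg z|<\alpha\pi/2\}$. We say
that $\mu$ is \emph{$\alpha$-sector-stable} if $g_\mu(z)\neq0$ whenever all the
variables lie in $\Gamma_\alpha$.
\end{definition}

When $Q=\{0,1\}^n$, this says that $\sum_x\mu(x)\prod_i w_i^{x_i}$ has no zero
with all activities $w_i$ in
\[
\Omega_\alpha=\{w\neq0:|\arg w|<\alpha\pi\}.
\]
Thus $\alpha=1/2$ is Hurwitz stability, also called the half-plane property.
Earlier routes from zero-freeness to mixing are of two kinds.

\paragraph{Prior work on general distributions.}
An $\alpha$-sector-stable distribution is $\alpha/2$-fractionally log-concave
\cite{AASV21}. Anari, Jain, Koehler, Pham and Vuong \cite{AJKPV21} introduced
entropic independence and showed that $\alpha$-fractional log-concavity gives a
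modified log-Sobolev constant $\Omega_\alpha(n^{-1/\alpha})$ for the walk that
updates $\lceil1/\alpha\rceil$ sites at a time. They gave matching examples for
integer $1/\alpha$, and suggested that removing the factor $2$ in \cite{AASV21}
would give tight bounds for all sector-stable polynomials. Anari \cite{Ana26}
recently removed this factor, obtaining the exponent $1/\alpha$ for every
$\alpha$-sector-stable distribution. These results need no structure, but they
give polynomially superlinear mixing times whenever $\alpha<1$.

\paragraph{Prior work on graphical models.}
For finite-range interactions on $\mathbb{Z}^d$, the complete analyticity of
Dobrushin and Shlosman \cite{DS87} is equivalent to a uniform log-Sobolev
inequality \cite{SZ92}. On general graphs, Chen, Liu and Vigoda
\cite{CLV21a,CLV21b} obtain $O(n\log n)$ mixing from a zero-free region by way
of spectral independence \cite{ALO20}. They need a graph of bounded degree and
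marginals bounded away from zero. It was noted in \cite{AJKPV21} that none of
these assumptions seems intrinsic to the problem.

\paragraph{This work.}
We show that for spin systems with $\alpha>1/2$ one can have both: the optimal
mixing time, and no assumption other than zero-freeness. Since stability in a
sector implies stability in every smaller one, we may take $\alpha\le3/4$.

\begin{theorem}\label{thm:main}
Let $\mu$ be a $(1/2+\delta)$-sector-stable distribution on
$Q_1\times\dots\times Q_n$, where $0<\delta\le1/4$. Then $\mu$ has full support,
and the following hold with a constant $C=\delta^{-O(1)}$ that depends only on
$\delta$.
\begin{enumerate}[label=(\alph*)]
\item Approximate tensorization \eqref{eq:AT} holds with constant $C$. In
particular, the modified log-Sobolev constant of the Glauber dynamics is at
least $1/(Cn)$.
\item From every initial state, and for every $\epsilon\in(0,1/2)$, the Glauber
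dynamics is within $\epsilon$ of $\mu$ in total variation after
$Cn\log(n/\epsilon)$ steps.
\item If changing the $i$-th coordinate changes $f:Q\to\R$ by at most $c_i$, then
for all $t>0$,
\[
\mu\bigl(f\ge\E_\mu f+t\bigr)\le\exp\Bigl(-\frac{2t^2}{C\sum_i c_i^2}\Bigr).
\]
\end{enumerate}
\end{theorem}

\begin{remark}[Tightness]
The order $n\log n$ is needed already for independent fair bits. At $\alpha=1/2$
the Glauber dynamics can be reducible, and the two-site dynamics can need order
$n^2$ steps \cite{AJKPV21}. So for spin systems the mixing exponent does not
follow the curve $1/\alpha$. It equals $1$ on all of $(1/2,1]$ and jumps at the
half-plane. Some polynomial dependence on $1/\delta$ is also necessary; see
Appendix~\ref{app:examples}.
\end{remark}

The proof passes through a condition on influences. A \emph{pinning} is an
assignment $\tau$ of letters to a set of sites. For a site $j$ and a letter
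$b\in Q_j$, let $\tau^{j\gets b}$ be the pinning that assigns $b$ to $j$ and
otherwise agrees with $\tau$. This adds a pin if $j$ was free, and overwrites
the pin if it was not. For a free site $i$ and $a,a'\in Q_i$, define the odds
\[
r_i^{a,a'}(\tau)=\frac{\mu(x_i=a\mid\tau)}{\mu(x_i=a'\mid\tau)}.
\]

\begin{definition}[Summable influences]\label{def:summable}
A distribution $\mu$ with full support on $Q$ is \emph{$K$-summable} if, for
every pinning $\tau$, every site $i$ that is free in $\tau$, and all
$a,a'\in Q_i$,
\begin{equation}\label{eq:summable}
\sum_{j\ne i}\ \max_{b\in Q_j}
\left|\frac{r_i^{a,a'}(\tau^{j\gets b})}{r_i^{a,a'}(\tau)}-1\right|\le K .
\end{equation}
\end{definition}

The sum runs over pinned sites as well as free ones, whereas spectral
independence sees only the free sites. When all sites other than $i$ are pinned,
the left side is a multiplicative form of Dobrushin's sum. Unlike Dobrushin's
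condition, \eqref{eq:summable} does not ask for $K$ to be small.

\begin{theorem}\label{thm:summable}
If $\mu$ is a $(1/2+\delta)$-sector-stable spin system with $0<\delta\le1/4$,
then $\mu$ has full support and is $3200\,\delta^{-4}$-summable.
\end{theorem}

Following \cite{AJKPV21}, a spin system $\mu$ is \emph{$c$-entropically
independent} if $\sum_i\KL{\nu_i}{\mu_i}\le c\,\KL{\nu}{\mu}$ for all $\nu$,
where $\nu_i$ and $\mu_i$ are the single-site marginals.

\begin{theorem}\label{thm:criterion}
Let $\mu$ have full support and be $K$-summable. Put $M=1+K$ and $N=4M^5$.
\begin{enumerate}[label=(\alph*)]
\item Approximate tensorization holds with constant $4N^{M^2}$.
\item If $\mu$ is also $c$-entropically independent under every pinning, then
approximate tensorization holds with constant $4N^{c-1}$.
\end{enumerate}
\end{theorem}

Entropic independence alone loses a power of $n$. Part (b) replaces $n$ by a
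quantity that depends only on $K$. Neither part assumes anything about $\mu$
under external fields.

\paragraph{What is not covered.}
The results of \cite{AJKPV21,Ana26} apply to all homogeneous sector-stable
polynomials, including those supported on the bases of a matroid.
Theorem~\ref{thm:main} falls short of that generality: it treats product spaces
only, and we do not know whether it extends. It also says nothing when
$\alpha\le1/2$. In particular it does not apply to monomer distributions, which
obey a parity constraint.

\subsection{Application: well-conditioned nonsymmetric determinantal point processes}

A real matrix $L$ with $L+L^\intercal\succeq0$ defines a distribution
$\mu(S)\propto\det(L_{S,S})$ on subsets of $[n]$, which we identify with
$\{0,1\}^n$. The two-site dynamics mixes in $\tilde O(n^2)$ steps from a suitable
start, and this is tight for some skew-symmetric $L$ \cite{AJKPV21}. The
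quadratic behavior disappears once the symmetric part of $L$ is comparable to
$L$ itself.

\begin{corollary}\label{cor:dpp}
Suppose that, for some positive diagonal matrix $D$, the matrix $A=DLD$
satisfies
\[
\norm{A}_{\mathrm{op}}\le1\qquad\text{and}\qquad
\tfrac12(A+A^\intercal)\succeq\kappa^{-1}I .
\]
Then Theorem~\ref{thm:main} applies with $\delta=1/(8\kappa)$. In particular,
the single-site Glauber dynamics mixes in $\kappa^{O(1)}n\log n$ steps from
every start.
\end{corollary}

In general these distributions have interactions of every order. Since $D$ is
arbitrary, their marginals can be arbitrarily close to $0$ or $1$.

\subsection{Application: coupling independence with unbounded degrees}

Theorem~\ref{thm:criterion} can also be used with no information about zeros.
Call $\mu$ \emph{$C_0$-coupling independent} if, for every pinning $\tau$, free
site $i$ and letters $a,a'\in Q_i$, the distributions
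$\mu(\cdot\mid\tau,x_i=a)$ and $\mu(\cdot\mid\tau,x_i=a')$ on $Q$ can be coupled
with expected Hamming distance at most $C_0$.

\begin{corollary}\label{cor:coupling}
Let $\mu$ have full support and be $C_0$-coupling independent. Suppose that
\eqref{eq:summable} holds with constant $K_0$ whenever $\tau$ pins all sites
other than $i$. Then conclusions (a)--(c) of Theorem~\ref{thm:main} hold with
$C$ depending only on $K_0$ and $C_0$.
\end{corollary}

For example, take a pairwise model
$\mu(x)\propto\exp\bigl(\sum_{i<j}J_{ij}(x_i,x_j)+\sum_ih_i(x_i)\bigr)$ with
$\sum_j\norm{J_{ij}}_\infty\le R$ for every $i$. The second hypothesis holds with
$K_0=e^{4R}-1$, whatever the degrees, alphabets and fields.

\paragraph{Comparison to previous work.}
Liu \cite{Liu21} and Blanca et al.\ \cite{BCCPSV22} derive entropy inequalities
from contractive couplings when degrees and marginals are bounded. Chen and Feng
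\cite{CF24} derive relaxation and mixing bounds from coupling independence for
pairwise systems of unbounded degree. All three allow hard constraints, which we
do not. The tensorization criteria of \cite{CMT15,Mar19,CS24} need no bound on
the degrees, but they require a smallness or contraction condition. The recent
preprint \cite{RR26} is close to Theorem~\ref{thm:criterion} in spirit: it
obtains tensorization from random restrictions and an influence criterion, with
applications to colorings.

\subsection{Techniques}

Bounds on influences usually come from the Schwarz lemma, applied at a point in
the interior of a zero-free region \cite{AASV21,CLV21b}. A pinned site has
activity $0$ or $\infty$. It therefore sits at an apex of the sector, where the
Schwarz lemma gives nothing.

The key observation is that the apex of a sector wider than a half-plane lies in
the interior of its \emph{convex hull}. The odds at site $i$ are a M\"obius
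function of the activity at site $j$, and near the apex this function is almost
affine. Any convex constraint on the odds therefore passes from the sector to a
small disc around the apex. The constraint passes with no loss, so we can repeat
the step for all $n$ variables. Arguments that move one variable at a time are
classical in the study of zeros \cite{Rue71,Bar16}. Here the step needs a bound
on the size of the odds, which we do not have at the outset. We obtain it by
induction on the scale, using Harnack's inequality.

For Theorem~\ref{thm:criterion}, let $F(p)$ be the expected relative entropy
between the marginals of $\nu$ and $\mu$ on a random set of sites of density
$p$. This is a continuous form of the telescoping sums in
\cite{CGM19,CLV21a,AJKPV21}. Approximate tensorization is the inequality
$F(1)\le CF'(1)$. The second derivative $F''$ is a sum over pairs of sites
$(i,j)$, and we bound each term in two ways: once with $j$ free and once with
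$j$ pinned. The result is
\[
-F''(p)\le\min\Bigl\{\frac{M^2}{1-p},\ \frac Np\Bigr\}\,F'(p).
\]
The first bound is of the familiar kind, and its blow-up at $p=1$ is the source
of the polynomial loss in local-to-global arguments. The second uses the pinned
terms of \eqref{eq:summable}, and it stays bounded as $p\to1$.

\subsection{Organization}

Section~\ref{sec:prelim} lists the known facts that we use.
Section~\ref{sec:zeros} proves Theorem~\ref{thm:summable}, and
Section~\ref{sec:entropy} proves Theorem~\ref{thm:criterion}.
Section~\ref{sec:mixing} completes the proof of Theorem~\ref{thm:main}.
Appendix~\ref{app:examples} contains the examples at the threshold, and
Appendix~\ref{app:deferred} proves the two corollaries.

\section{Preliminaries}\label{sec:prelim}

\subsection{Entropy and Markov chains}

For $T\subseteq[n]$, we write $\nu_T$ for the marginal of $\nu$ on $T$. For a
pinning $\tau$, we write $\nu^\tau$ for the conditional distribution of the free
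sites. We abbreviate $T\cup\{i\}$ to $T+i$. For disjoint sets $T$ and $S$, the
chain rule reads
\begin{equation}\label{eq:chain}
\KL{\nu_{T\cup S}}{\mu_{T\cup S}}-\KL{\nu_T}{\mu_T}
=\E_{\tau\sim\nu_T}\KL{\nu^\tau_S}{\mu^\tau_S}.
\end{equation}
Pinsker's inequality is $\norm{\nu-\mu}_1^2\le2\,\KL{\nu}{\mu}$.

By convexity, $\KL{\nu P_\mu}{\mu}\le\frac1n\sum_i\KL{\nu_{-i}}{\mu_{-i}}$. So
\eqref{eq:AT} implies
\begin{equation}\label{eq:contraction}
\KL{\nu P_\mu}{\mu}\le\Bigl(1-\frac1{Cn}\Bigr)\KL{\nu}{\mu}.
\end{equation}
Let $\Ent_\mu f=\E_\mu[f\log f]-\E_\mu f\log\E_\mu f$. The \emph{modified
log-Sobolev constant} is the infimum of
$\E_\mu[(f-P_\mu f)\log f]/\Ent_\mu f$ over nonconstant $f>0$. By convexity of
$t\log t$, the numerator is at least $\Ent_\mu f-\Ent_\mu(P_\mu f)$. Hence
\eqref{eq:contraction} shows that this constant is at least $1/(Cn)$.

\subsection{Polynomials}

We use Hurwitz's theorem: on a connected open set, a locally uniform limit of
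zero-free holomorphic functions is either zero-free or identically zero. We group
the variables of $g_\mu$ into blocks $z_j=(z_{j,b})_{b\in Q_j}$, and note that
$g_\mu$ is linear in each block. Let $e_b$ be the indicator vector of the letter
$b$, and let $\mathbf 1$ be the all-ones vector.

\begin{lemma}\label{lem:closure}
Let $\mu$ be $\alpha$-sector-stable.
\begin{enumerate}[label=(\alph*)]
\item For every pinning $\tau$ of positive probability, $\mu^\tau$ is
$\alpha$-sector-stable.
\item For any vectors $v_j,v_j'\in\R_{\ge0}^{Q_j}$, the polynomial
\[
P(w)=g_\mu(v_1+w_1v_1',\dots,v_n+w_nv_n')
\]
is either identically zero or has no zero in $\Omega_\alpha^n$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (a), let $z_j\to e_{\tau_j}$ through positive vectors at each pinned site
$j$, and apply Hurwitz's theorem. For (b), by the same theorem we may assume that
all the vectors are strictly positive. If $w_j\in\Omega_\alpha$, then
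$w_j^{\pm1/2}\in\Gamma_\alpha$. As $\Gamma_\alpha$ is a convex cone, every entry
of $w_j^{-1/2}v_j+w_j^{1/2}v_j'$ lies in $\Gamma_\alpha$. Hence
$P(w)\prod_jw_j^{-1/2}\neq0$.
\end{proof}

A distribution is \emph{$\beta$-fractionally log-concave} if
$z\mapsto\log g_\mu(z^\beta)$ is concave on the positive orthant, where the power
is taken entrywise.

\begin{theorem}[\cite{AASV21,AJKPV21}]\label{thm:known}
An $\alpha$-sector-stable distribution is $\alpha/2$-fractionally log-concave
\cite{AASV21}. A $\beta$-fractionally log-concave distribution is
$(1/\beta)$-entropically independent \cite{AJKPV21}.
\end{theorem}

We use Theorem~\ref{thm:known} only to make the constant in
Theorem~\ref{thm:main} polynomial in $1/\delta$.

\subsection{Functions with nonnegative real part}

Let $\phi$ be holomorphic on the unit disc, with $\Re\phi\ge0$ and $\phi(0)$ real
and positive. The inequalities of Harnack and Carath\'eodory state that
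\begin{equation}\label{eq:disc}
|\phi(\zeta)|\le\frac{1+|\zeta|}{1-|\zeta|}\,\phi(0)
\qquad\text{and}\qquad|\phi'(0)|\le2\phi(0).
\end{equation}
Suppose instead that $\phi$ has these properties on the strip $|\Im s|<h$. The
conformal map $\zeta=\tanh(\pi s/4h)$ then gives
\begin{align}
|\phi(s)|&\le e^{\pi|s|/2h}\,\phi(0)&&\text{for real }s,\label{eq:real}\\
|\phi(\sqrt{-1})|&\le\cot\Bigl(\frac\pi4-\frac\pi{4h}\Bigr)\phi(0)
\le\frac{4\,\phi(0)}{\pi(1-1/h)}&&\text{if }h>1.\label{eq:imag}
\end{align}

\section{Sector stability and summable influences}\label{sec:zeros}

Throughout this section, $0<\delta\le1/4$ and $\Omega=\Omega_{1/2+\delta}$.
Theorem~\ref{thm:summable} reduces to the following inequality for the low-order
coefficients of a polynomial.

\begin{proposition}\label{prop:key}
Let $P(w)=\sum_{S\subseteq[n]}c_S\prod_{j\in S}w_j$ have strictly positive
coefficients and no zero in $\Omega^n$. Then for every $i$,
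\[
\sum_{j\ne i}\left|\frac{c_\emptyset\,c_{\{i,j\}}}{c_{\{i\}}\,c_{\{j\}}}-1\right|
\le\frac{3200}{\delta^4}.
\]
\end{proposition}

We first deduce the theorem, and prove the proposition in the next subsection.

\begin{proof}[Proof of Theorem~\ref{thm:summable}]
We start with the support. Take sites $i\neq j$ and letters $a\in Q_i$,
$b\in Q_j$, with marginal probabilities $p,q>0$. Suppose that
$\mu(x_i=a,x_j=b)=0$. Apply Lemma~\ref{lem:closure}(b) with
$(v_i,v_i')=(e_a,\mathbf 1)$, $(v_j,v_j')=(e_b,\mathbf 1)$, and
$(\mathbf 1,0)$ at the other sites. It shows that
\[
qw_i+pw_j+w_iw_j=w_iw_j\Bigl(\frac q{w_j}+\frac p{w_i}+1\Bigr)
\]
has no zero in $\Omega^2$. But $\Omega$ contains a point $\zeta$ with
$\Re\zeta=-1/2$, and $w_i=p/\zeta$, $w_j=q/\bar\zeta$ is then a zero in
$\Omega^2$. This contradiction shows that every letter keeps a positive
probability after we condition on $x_i=a$. By Lemma~\ref{lem:closure}(a) and
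induction on the number of sites, $\mu$ has full support.

Now fix $\tau,i,a,a'$ as in Definition~\ref{def:summable}, and let $b_j$ attain
the $j$-th maximum in \eqref{eq:summable}. Put $(v_i,v_i')=(e_{a'},e_a)$. For
$j\ne i$ put $v_j'=e_{b_j}$, and let $v_j$ be $e_{\tau_j}$ if $j$ is pinned and
$\mathbf 1$ if $j$ is free. The polynomial $P$ of Lemma~\ref{lem:closure}(b) has
strictly positive coefficients, and they satisfy
\[
\frac{c_{\{i\}}}{c_\emptyset}=r_i^{a,a'}(\tau),\qquad
\frac{c_{\{i,j\}}}{c_{\{j\}}}=r_i^{a,a'}(\tau^{j\gets b_j}).
\]
So Proposition~\ref{prop:key} gives \eqref{eq:summable}.
\end{proof}

\subsection{Filling in the apex of the sector}

Let $P$ be as in Proposition~\ref{prop:key}. Multiplying $P$ or any variable by a
positive constant changes neither the hypothesis nor the conclusion. We therefore
assume that $c_\emptyset=c_{\{j\}}=1$ for all $j$. For each $i$, write
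\[
P=A_i+w_iB_i,\qquad R_i=B_i/A_i,
\]
where $A_i$ and $B_i$ are polynomials in the other $n-1$ variables. Then
$R_i(0)=1$ and $\partial_jR_i(0)=c_{\{i,j\}}-1$. Also, $R_i$ is real and positive
at nonnegative real points.

By Hurwitz's theorem and $c_\emptyset>0$, the polynomial $P$ has no zero in
$(\Omega\cup\{0\})^n$. It follows that
\begin{equation}\label{eq:positive}
A_i\neq0\quad\text{and}\quad\Re R_i\ge0\qquad\text{on }(\Omega\cup\{0\})^{n-1}.
\end{equation}
Indeed, $A_i$ is the value of $P$ at $w_i=0$. If $\Re R_i<0$, then $P$ would
vanish at $w_i=-1/R_i$, which lies in $\Omega$.

For $r>0$, let $\Delta_r=\{t:|t|\le r\}$, and consider the compact truncated
sector
\[
S_r=\{0\}\cup\bigl\{t:0<|t|\le r,\ |\arg t|\le\tfrac\pi2+\tfrac{\pi\delta}2\bigr\}
\subset\Omega\cup\{0\}.
\]
Its convex hull is $\Delta_r\cap\{\Re t\ge-r\sin(\pi\delta/2)\}$. Since
$\sin(\pi\delta/2)\ge\delta$, this hull contains $\Delta_{\delta r}$. A weaker
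form of this containment survives a small M\"obius distortion.

\begin{lemma}\label{lem:hull}
Let $\ell\in\mathbb{C}$ satisfy $|\ell|r\le\delta/4$, and put
$\psi(t)=t/(1+\ell t)$. Then $\psi(\Delta_{\delta r/4})$ is contained in the
convex hull of $\psi(S_r)$.
\end{lemma}

\begin{proof}
For $|t|\le r$ we have $|1+\ell t|\ge1/2$. Hence $|\psi(t)|\le2|t|$ and
$|\psi(t)-t|\le2|\ell|r^2\le\delta r/2$. For every unit complex number $\omega$,
\[
\max_{t\in S_r}\Re\bigl(\omega\psi(t)\bigr)
\ge\max_{t\in S_r}\Re(\omega t)-\frac{\delta r}2\ge\frac{\delta r}2 .
\]
So the convex hull of the compact set $\psi(S_r)$ contains
$\Delta_{\delta r/2}$, which in turn contains $\psi(\Delta_{\delta r/4})$.
\end{proof}

\begin{lemma}\label{lem:fill}
Suppose that $\Lambda r\le\delta/4$ and that $|R_i|\le\Lambda$ on $S_r^{n-1}$ for
every $i$. Then $A_i\ne0$ and $\Re R_i\ge0$ on $\Delta_{\delta r/4}^{n-1}$ for
every $i$.
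\end{lemma}

\begin{proof}
Let $H=\{\zeta:\Re\zeta\ge0,\ |\zeta|\le\Lambda\}$, which is convex. Call a
coordinate \emph{bad} if it lies outside $S_r$. We prove the following by
induction on $m$:
\begin{quote}
for every $i$, and every $w\in(S_r\cup\Delta_{\delta r/4})^{[n]\setminus\{i\}}$
with at most $m$ bad coordinates, we have $A_i(w)\neq0$ and $R_i(w)\in H$.
\end{quote}
For $m=0$, this follows from \eqref{eq:positive} and the hypothesis.

Let $w$ have $m\ge1$ bad coordinates, and let $j$ be one of them. Keep the
coordinates outside $\{i,j\}$ fixed, and replace $w_j$ by a variable $t$. Then
\[
P=(a_0+a_1t)+w_i(b_0+b_1t)
\]
for some constants $a_0,a_1,b_0,b_1$. Exactly $m-1$ of the fixed coordinates are
bad. The values of $A_j$ and $B_j$ at $w_i=0$ are $a_0$ and $a_1$. So the
inductive hypothesis for the site $j$ gives $a_0\ne0$ and $|\ell|\le\Lambda$,
where $\ell=a_1/a_0$. For $|t|\le r$ it follows that $A_i=a_0(1+\ell t)\ne0$, and
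\[
R_i=\frac{b_0}{a_0}+\frac{b_1-\ell b_0}{a_0}\cdot\frac t{1+\ell t}.
\]
Thus $R_i$ is an affine function of $\psi(t)=t/(1+\ell t)$. When $t\in S_r$ there
are only $m-1$ bad coordinates, so $R_i\in H$ by the inductive hypothesis for the
site $i$. By Lemma~\ref{lem:hull}, $\psi(w_j)$ is a convex combination of values
$\psi(t)$ with $t\in S_r$. Since $H$ is convex, $R_i(w)\in H$.
\end{proof}

The next lemma feeds this conclusion back into the hypothesis, at twice the scale
and with the same bound $\Lambda$.

\begin{lemma}\label{lem:double}
Let $\Lambda=100/\delta^2$, and suppose that $\Lambda r\le\delta/4$. If
$|R_i|\le\Lambda$ on $S_r^{n-1}$ for every $i$, then $|R_i|\le\Lambda$ on
$S_{2r}^{n-1}$ for every $i$.
\end{lemma}

\begin{proof}
Fix $i$ and $w\in S_{2r}^{n-1}$. Let $y_j=|w_j|$ and $\theta_j=\arg w_j$, with
$\theta_j=0$ if $w_j=0$. Put $\lambda=\delta/16$. We compare the values of $R_i$
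at the four points $0$, $\lambda y$, $y$ and $w$.

First, the entries of $2\lambda y$ are at most $\delta r/4$. By
Lemma~\ref{lem:fill}, the function $\zeta\mapsto R_i(2\zeta\lambda y)$ is
holomorphic with nonnegative real part on the unit disc. Taking $\zeta=1/2$ in
\eqref{eq:disc} gives $R_i(\lambda y)\le3$.

Second, by \eqref{eq:positive}, the function $s\mapsto R_i(e^s\lambda y)$ is
holomorphic with nonnegative real part on $|\Im s|<\pi/2$. Taking
$s=\log(1/\lambda)$ in \eqref{eq:real} gives $R_i(y)\le3/\lambda=48/\delta$.

Third, let $h=(1+2\delta)/(1+\delta)$. Since $|\theta_j|\le\frac\pi2(1+\delta)$,
each $y_je^{s\theta_j}$ lies in $\Omega\cup\{0\}$ when $|\Im s|<h$. So
\eqref{eq:imag} applies to $s\mapsto R_i\bigl((y_je^{s\theta_j})_j\bigr)$. We have
$1-1/h=\delta/(1+2\delta)\ge2\delta/3$, and therefore
\[
|R_i(w)|\le\frac6{\pi\delta}R_i(y)\le\frac{96}{\delta^2}\le\Lambda.\qedhere
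\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:key}]
Let $\Lambda=100/\delta^2$ and $r_0=\delta/(4\Lambda)$. Since $R_i(0)=1$,
continuity gives an integer $m$ such that $|R_i|\le\Lambda$ on $S_r^{n-1}$ for all
$i$ when $r=2^{-m}r_0$. This $m$ may depend on $P$. Applying
Lemma~\ref{lem:double} $m$ times, we get the same bound for $r=r_0$.

By Lemma~\ref{lem:fill}, each $R_i$ is now holomorphic with nonnegative real part
on the polydisc of radius $\rho=\delta r_0/4=\delta^4/1600$. Let $\sigma_j$ be the
sign of $c_{\{i,j\}}-1$. The derivative bound in \eqref{eq:disc}, applied to
$\zeta\mapsto R_i(\zeta\rho\sigma)$, gives
\[
\rho\sum_{j\ne i}|c_{\{i,j\}}-1|\le2.\qedhere
\]
\end{proof}

\section{Summable influences and tensorization of entropy}\label{sec:entropy}

In this section we prove Theorem~\ref{thm:criterion}. Let $\mu$ be $K$-summable,
and recall that $M=1+K$ and $N=4M^5$. Fix a distribution $\nu$ on $Q$. For
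$T\subseteq[n]$ and $p\in[0,1]$, put
\[
D(T)=\KL{\nu_T}{\mu_T},\qquad
F(p)=\sum_{T\subseteq[n]}p^{|T|}(1-p)^{n-|T|}D(T).
\]
Write $\E_{T\subseteq V}$ for the expectation over a random subset of $V$ that
contains each element independently with probability $p$. Differentiating gives
\begin{align}
F'(p)&=\sum_i\E_{U\subseteq[n]\setminus\{i\}}\bigl[D(U+i)-D(U)\bigr],\label{eq:F1}\\
-F''(p)&=\sum_i\sum_{j\ne i}\E_{T\subseteq[n]\setminus\{i,j\}}
\bigl[D(T+i)+D(T+j)-D(T+i+j)-D(T)\bigr].\label{eq:F2}
\end{align}
We have $F(0)=0$ and $F'\ge0$. Inequality \eqref{eq:AT} says exactly that
$F(1)\le CF'(1)$.

\begin{proposition}\label{prop:ode}
For $0<p<1$,
\[
-F''(p)\le\frac Np\,F'(p)\qquad\text{and}\qquad
-F''(p)\le\frac{M^2}{1-p}\,F'(p).
\]
\end{proposition}

The proposition is proved in the two subsections below.

\begin{proof}[Proof of Theorem~\ref{thm:criterion}]
Let $p_0=1-1/N$. By the first inequality of Proposition~\ref{prop:ode}, the
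function $p^NF'(p)$ is nondecreasing. Since $p_0^N\ge1/4$, we get
\begin{equation}\label{eq:top}
F'(p)\le4F'(1)\qquad\text{for }p_0\le p\le1 .
\end{equation}
By the second inequality, $(1-p)^{-M^2}F'(p)$ is nondecreasing. Hence
$F'(p)\le N^{M^2}F'(p_0)$ for $p\le p_0$. So $F'\le4N^{M^2}F'(1)$ on all of
$[0,1]$, and integrating proves (a).

For (b), entropic independence of $\mu^\tau$ gives
$\sum_{i\notin T}\KL{\nu_i^\tau}{\mu_i^\tau}\le c\,\KL{\nu^\tau}{\mu^\tau}$ for
each pinning $\tau$ of $T$ in the support of $\nu_T$. Average over
$\tau\sim\nu_T$, and then over $T\subseteq[n]$. By \eqref{eq:chain} and
\eqref{eq:F1}, this yields
\[
(1-p)F'(p)\le c\,\bigl(F(1)-F(p)\bigr).
\]
So $(F(1)-F(p))/(1-p)^c$ is nondecreasing on $[0,1)$. Comparing $p=0$ with
$p=p_0$ and using \eqref{eq:top},
\[
F(1)\le N^c\bigl(F(1)-F(p_0)\bigr)\le N^c\cdot\frac4N\,F'(1).\qedhere
\]
\end{proof}

\subsection{Two sites}

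Let $\pi$ be a strictly positive distribution on a product $A\times B$ of finite
sets, with marginals $\pi_1$ and $\pi_2$. Put
$k(a,b)=\pi(a,b)/(\pi_1(a)\pi_2(b))$. Let $V_A$ and $V_B$ be the spaces of signed
measures of total mass zero on $A$ and on $B$. For $\xi\in V_A$, define
\begin{equation}\label{eq:uW}
u(\xi)=\max_{b\in B}\Bigl|\sum_a\xi(a)k(a,b)\Bigr|,\qquad
W(\xi)=u(\xi)\norm{\xi}_1 .
\end{equation}
Define $u$ and $W$ on $V_B$ symmetrically. For a distribution $\eta$ on
$A\times B$ with marginals $\eta_1$ and $\eta_2$, let
\[
m(\eta,\pi)=\KL{\eta_1}{\pi_1}+\KL{\eta_2}{\pi_2}-\KL{\eta}{\pi}.
\]

\begin{lemma}\label{lem:pair}
Suppose that $k\ge1/M$ everywhere. Then
\begin{align}
m(\eta,\pi)&\le\tfrac12\bigl(W(\eta_1-\pi_1)+W(\eta_2-\pi_2)\bigr),\label{eq:free}\\
m(\eta,\pi)&\le M^2\bigl(\E_{b\sim\eta_2}W(\xi_b)+\E_{a\sim\eta_1}W(\xi_a)\bigr),
\label{eq:pinned}
\end{align}
where $\xi_b=\eta(\cdot\mid b)-\pi(\cdot\mid b)\in V_A$ and
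$\xi_a=\eta(\cdot\mid a)-\pi(\cdot\mid a)\in V_B$.
\end{lemma}

\begin{proof}
Put $d_1=\eta_1-\pi_1$ and $d_2=\eta_2-\pi_2$. As in \cite{Ces01,CGM19}, we begin
with $\log t\le t-1$:
\begin{equation}\label{eq:cov}
m(\eta,\pi)=\E_\eta\log\frac{\eta_1(a)\eta_2(b)k(a,b)}{\eta(a,b)}
\le\sum_{a,b}\eta_1(a)\eta_2(b)k(a,b)-1=\sum_{a,b}d_1(a)d_2(b)k(a,b).
\end{equation}
The last step uses $\sum_a\pi_1(a)k(a,b)=\sum_b\pi_2(b)k(a,b)=1$. The right side
is at most $u(d_1)\norm{d_2}_1$, and also at most $u(d_2)\norm{d_1}_1$. It is
therefore at most their geometric mean $\sqrt{W(d_1)W(d_2)}$, which gives
\eqref{eq:free}.

For \eqref{eq:pinned}, view $V=V_A\oplus V_B$ as a space of signed measures on the
disjoint union of $A$ and $B$. Equip it with the $\ell_1$ norm and the inner
product
\[
\langle\xi,\xi'\rangle=\sum_a\frac{\xi(a)\xi'(a)}{\pi_1(a)}
+\sum_b\frac{\xi(b)\xi'(b)}{\pi_2(b)}.
\]
Define $\Theta:V\to V$ by
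\[
(\Theta\xi)(b)=\pi_2(b)\sum_a\xi(a)k(a,b),\qquad
(\Theta\xi)(a)=\pi_1(a)\sum_b\xi(b)k(a,b).
\]
This operator is self-adjoint. Since $\xi$ has mass zero on each of $A$ and $B$,
we may replace $k$ by the nonnegative kernel $k-1/M$ in these formulas. This shows
that $\norm{\Theta\xi}_1\le(1-1/M)\norm{\xi}_1$. So $I-\Theta$ is invertible, and
its inverse has $\ell_1$ operator norm at most $M$.

Consider the symmetric bilinear form
$\mathcal B(\xi,\xi')=\langle\Theta\xi,(I-\Theta)^{-2}\xi'\rangle$. For
$\xi,\xi'\in V_A\cup V_B$, we have
$|\mathcal B(\xi,\xi')|\le M^2u(\xi)\norm{\xi'}_1$. By symmetry, the same bound
holds with $\xi$ and $\xi'$ exchanged. Taking the geometric mean,
\begin{equation}\label{eq:form}
|\mathcal B(\xi,\xi')|\le M^2\sqrt{W(\xi)W(\xi')}
\le\frac{M^2}2\bigl(W(\xi)+W(\xi')\bigr).
\end{equation}

Let $d=d_1+d_2\in V$. We have $\E_{b\sim\eta_2}\xi_b=d_1-\Theta d_2$ and
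$\E_{a\sim\eta_1}\xi_a=d_2-\Theta d_1$. Their sum $\bar\xi$ therefore equals
$(I-\Theta)d$. By \eqref{eq:cov},
\[
2m(\eta,\pi)\le\langle\Theta d,d\rangle=\mathcal B(\bar\xi,\bar\xi).
\]
Now $\bar\xi$ is a nonnegative combination of the $\xi_b$ and $\xi_a$ with total
weight $2$. Expanding $\mathcal B(\bar\xi,\bar\xi)$ and applying \eqref{eq:form} to
each term, we get
\[
\mathcal B(\bar\xi,\bar\xi)\le
2M^2\bigl(\E_{b\sim\eta_2}W(\xi_b)+\E_{a\sim\eta_1}W(\xi_a)\bigr).\qedhere
\]
\end{proof}

\subsection{Summing over pairs of sites}

Fix a site $i$ and a pinning $\tau$ of a set $U\subseteq[n]\setminus\{i\}$. For
$j\ne i$, let $\tau_{-j}$ be $\tau$ with the pin at $j$ removed, so that
$\tau_{-j}=\tau$ if $j\notin U$. The joint distribution of $(x_i,x_j)$ under
$\mu^{\tau_{-j}}$ has the kernel
\[
k_j(a,b)=\frac{\mu(x_i=a\mid\tau^{j\gets b})}{\mu(x_i=a\mid\tau_{-j})}.
\]
Let $u_{i,j,\tau}$ and $W_{i,j,\tau}$ be the functionals \eqref{eq:uW} for this
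kernel. They act on signed measures of mass zero on $Q_i$.

\begin{lemma}\label{lem:sum}
We have $1/M\le k_j\le M$. Moreover, for every $\xi$ of mass zero on $Q_i$,
\[
\sum_{j\notin U+i}W_{i,j,\tau}(\xi)\le\frac{MK}2\norm{\xi}_1^2,\qquad
\sum_{j\in U}W_{i,j,\tau}(\xi)\le M^2K\norm{\xi}_1^2 .
\]
\end{lemma}

\begin{proof}
Fix $a,a'\in Q_i$ and write $r=r_i^{a,a'}$. By \eqref{eq:summable} for the pinning
$\tau_{-j}$,
\begin{equation}\label{eq:ratio}
\frac{k_j(a,b)}{k_j(a',b)}=\frac{r(\tau^{j\gets b})}{r(\tau_{-j})}\le M .
\end{equation}
This holds for all $a,a'$, and $k_j(\cdot,b)$ has mean $1$ under
$\mu_i^{\tau_{-j}}$. Hence $1/M\le k_j\le M$. It follows that
\[
|k_j(a,b)-k_j(a',b)|\le M\,\frac{|r(\tau^{j\gets b})-r(\tau_{-j})|}{r(\tau_{-j})}.
\]
Let $\epsilon_j$ be the $j$-th term of \eqref{eq:summable} for $\tau,i,a,a'$, so
that $\sum_j\epsilon_j\le K$. If $j\notin U$, the right side is at most
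$M\epsilon_j$.

Suppose that $j\in U$. Then $r(\tau_{-j})$ is a weighted average of the numbers
$r(\tau^{j\gets b'})$ over $b'\in Q_j$, and each of these is within
$\epsilon_jr(\tau)$ of $r(\tau)$. Also $r(\tau)\le Mr(\tau_{-j})$, by
\eqref{eq:ratio} with $b=\tau_j$. So the right side is at most $2M^2\epsilon_j$.
Summing over $j$,
\[
\sum_{j\notin U+i}u_{i,j,\tau}(e_a-e_{a'})\le MK,\qquad
\sum_{j\in U}u_{i,j,\tau}(e_a-e_{a'})\le2M^2K .
\]
Every $\xi$ of mass zero is a nonnegative combination of the vectors $e_a-e_{a'}$
with total weight $\norm{\xi}_1/2$. Each $u_{i,j,\tau}$ is a seminorm, so the lemma
follows.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:ode}]
Put $\xi_{i,\tau}=\nu_i^\tau-\mu_i^\tau$. By \eqref{eq:F1}, the chain rule and
Pinsker's inequality,
\begin{equation}\label{eq:pinsker}
\sum_i\E_{U\subseteq[n]\setminus\{i\}}\E_{\tau\sim\nu_U}\norm{\xi_{i,\tau}}_1^2
\le2F'(p).
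\end{equation}
By the chain rule, the bracket in \eqref{eq:F2} equals
$\E_{\sigma\sim\nu_T}\,m\bigl(\nu^\sigma_{\{i,j\}},\mu^\sigma_{\{i,j\}}\bigr)$.
Lemma~\ref{lem:sum} shows that Lemma~\ref{lem:pair} applies to each such term.

First use \eqref{eq:pinned}. Its two terms contribute equally to the sum over
ordered pairs $(i,j)$. Therefore
\begin{align*}
-F''(p)&\le2M^2\sum_i\sum_{j\ne i}\E_{T\subseteq[n]\setminus\{i,j\}}
\E_{\tau\sim\nu_{T+j}}W_{i,j,\tau}(\xi_{i,\tau})\\
&=\frac{2M^2}p\sum_i\E_{U\subseteq[n]\setminus\{i\}}\E_{\tau\sim\nu_U}
\sum_{j\in U}W_{i,j,\tau}(\xi_{i,\tau}).
\end{align*}
The equality holds because $T+j$ is distributed as $U$ conditioned on $j\in U$,
an event of probability $p$. In the inner sum, $\xi_{i,\tau}$ does not depend on
$j$. So Lemma~\ref{lem:sum} and \eqref{eq:pinsker} give
\[
-F''(p)\le\frac{4M^4K}p\,F'(p)\le\frac Np\,F'(p).
\]
Using \eqref{eq:free} in the same way, and conditioning on $j\notin U$ instead,
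\[
-F''(p)\le\frac1{1-p}\sum_i\E_{U\subseteq[n]\setminus\{i\}}\E_{\tau\sim\nu_U}
\sum_{j\notin U+i}W_{i,j,\tau}(\xi_{i,\tau})\le\frac{MK}{1-p}\,F'(p).
\]
Since $K\le M$, this is the second inequality.
\end{proof}

\section{Mixing from every start and concentration}\label{sec:mixing}

The usual mixing bound from \eqref{eq:contraction} depends on $\min_x\mu(x)$,
which our hypotheses do not control. As in \cite{AJKPV21}, we remove this
dependence by showing that the chain soon reaches a warm start.

\begin{lemma}\label{lem:consequences}
Let $\mu$ be $K$-summable and satisfy \eqref{eq:AT} with constant $C\ge1$. Put
$M=1+K$, and let $\epsilon\in(0,1/2)$. From every initial state, the Glauber
dynamics is within $\epsilon$ of $\mu$ in total variation after
$O\bigl(Cn\log(nM/\epsilon)\bigr)$ steps. Moreover, the tail bound of
Theorem~\ref{thm:main}(c) holds with constant $C$.
\end{lemma}

\begin{proof}
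Run the chain for $t_1=\lceil n\log(2n/\epsilon)\rceil$ steps. With probability at
least $1-\epsilon/2$, every site is chosen at least once. Condition on a sequence
of chosen sites with this property, and let $\nu$ be the resulting distribution at
time $t_1$. To end at $x$, the last update of each site $i$ must produce $x_i$.
Hence
\[
\nu(x)\le\prod_i\max_{y\in Q}\mu(x_i\mid y_{-i}).
\]
By \eqref{eq:summable}, adding or overwriting one pin changes all the odds at $i$
by a factor of at most $M$. It therefore multiplies each conditional probability
at $i$ by at most $M$. Fewer than $n$ such operations turn the pinning
$(x_1,\dots,x_{i-1})$ into $y_{-i}$. Thus
\[
\nu(x)\le\prod_iM^n\mu(x_i\mid x_1,\dots,x_{i-1})=M^{n^2}\mu(x),
\]
and so $\KL{\nu}{\mu}\le n^2\log M$. By \eqref{eq:contraction} and Pinsker's
inequality, a further $O(Cn\log(nM/\epsilon))$ steps bring the distance to $\mu$
below $\epsilon/2$. This proves the mixing bound.

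The tail bound is the standard Herbst argument \cite{BLM13}. In terms of
functions, \eqref{eq:AT} reads $\Ent_\mu g\le C\sum_i\E_\mu[\Ent_ig]$, where
$\Ent_i$ is the entropy conditional on $x_{-i}$. A function with range of length
$c_i$ has variance at most $c_i^2/4$ under every distribution. Applying this to
exponential tilts gives
\[
\Ent_i(e^{\lambda f})\le\frac{\lambda^2c_i^2}8\,\E_\mu[e^{\lambda f}\mid x_{-i}].
\]
Hence $\frac{d}{d\lambda}\bigl(\lambda^{-1}\log\E_\mu e^{\lambda f}\bigr)
\le C\sum_ic_i^2/8$ for $\lambda>0$. Integrating,
\[
\log\E_\mu e^{\lambda(f-\E_\mu f)}\le\frac{C\lambda^2}8\sum_ic_i^2 .
\]
Markov's inequality with $\lambda=4t/(C\sum_ic_i^2)$ finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Theorem~\ref{thm:summable}, $\mu$ has full support and is $K$-summable with
$K=3200\,\delta^{-4}$. By Lemma~\ref{lem:closure}(a), every $\mu^\tau$ is
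$1/2$-sector-stable, so it is $4$-entropically independent by
Theorem~\ref{thm:known}. Theorem~\ref{thm:criterion}(b) now gives \eqref{eq:AT}
with constant $4N^3=O(\delta^{-60})$. This proves (a). Parts (b) and (c) follow
from Lemma~\ref{lem:consequences}, after enlarging $C$ by a factor of
$O(\log(1/\delta))$. We have not tried to optimize the exponent of $\delta$.
\end{proof}

\appendix

\section{Examples at the threshold}\label{app:examples}

For a distribution $\mu$ on $\{\pm1\}^n$, put
$Z_\mu(y)=\E_\mu\prod_i(1+y_ix_i)$. The substitution $y_i=(w_i-1)/(w_i+1)$ gives
\begin{equation}\label{eq:cayley}
\sum_x\mu(x)\prod_{i:\,x_i=1}w_i=Z_\mu(y)\prod_i\frac{1+w_i}2 .
\end{equation}

\begin{lemma}\label{lem:polydisc}
Let $0\le\delta<1/4$. If $Z_\mu$ has no zero in the open polydisc of radius
$1/(1-4\delta)$, then $\mu$ is $(1/2+\delta)$-sector-stable.
\end{lemma}

\begin{proof}
Let $|\arg w|<\pi/2+\pi\delta$. Using $\tan(\pi\delta/2)\le2\delta$, we have
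\[
\Bigl|\frac{w-1}{w+1}\Bigr|<\tan\Bigl(\frac\pi4+\frac{\pi\delta}2\Bigr)
\le\frac{1+2\delta}{1-2\delta}\le\frac1{1-4\delta}.
\]
The claim now follows from \eqref{eq:cayley}.
\end{proof}

\begin{example}[The constant must blow up]
For $0\le\delta<1/8$, let $\mu(x)=\frac14\bigl(1+(1-4\delta)^2x_1x_2\bigr)$ on
$\{\pm1\}^2$. Then $Z_\mu=1+(1-4\delta)^2y_1y_2$, so $\mu$ is
$(1/2+\delta)$-sector-stable. When $\delta=0$ the two spins are always equal, and
the Glauber dynamics never moves.

When $\delta>0$, let $\nu=\mu(\cdot\mid x_1=1)$. The left side of \eqref{eq:AT} is
$\log2$. The sum on the right is the binary entropy of
$\mu(x_1\ne x_2)\le4\delta$. So every valid constant satisfies
$C=\Omega\bigl(1/(\delta\log(1/\delta))\bigr)$.
\end{example}

\begin{example}[Summability fails at the half-plane]
Let $\mu(x)=2^{-n}\bigl(1+\frac12\prod_ix_i\bigr)$. Then
$Z_\mu=1+\frac12\prod_iy_i$, so $\mu$ is $1/2$-sector-stable. All its conditional
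marginals lie in $[1/4,3/4]$. If every site other than $i$ is pinned, flipping any
one pin multiplies the odds at $i$ by $9$ or $1/9$. So the sum in
\eqref{eq:summable} is at least $\frac89(n-1)$. Theorem~\ref{thm:summable}
therefore has no dimension-free analog at $\alpha=1/2$, even for bounded
marginals.
\end{example}

\section{Deferred proofs}\label{app:deferred}

\begin{proof}[Proof of Corollary~\ref{cor:dpp}]
Replacing $L$ by $A=DLD$ multiplies each activity by a positive constant. This does
not affect sector stability, so we may assume that $\mu(S)\propto\det(A_{S,S})$.
Let $Y=(A-I)(A+I)^{-1}$. For every real vector $v$,
\[
\norm{(A+I)v}_2^2-\norm{(A-I)v}_2^2=4v^\intercal Av
\ge\frac4\kappa\norm{v}_2^2\ge\frac1\kappa\norm{(A+I)v}_2^2 .
\]
Hence $\norm{Y}_{\mathrm{op}}\le\sqrt{1-1/\kappa}\le1-4\delta$, where
$\delta=1/(8\kappa)$. With $y_i=(w_i-1)/(w_i+1)$, we have the identity
\[
\bigl(I+\diag(w)A\bigr)(I+A)^{-1}
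=\tfrac12\bigl(I+\diag(w)\bigr)\bigl(I+\diag(y)Y\bigr).
\]
The determinant of the left side is $\sum_S\mu(S)\prod_{i\in S}w_i$. Comparing with
\eqref{eq:cayley} shows that $Z_\mu(y)=\det(I+\diag(y)Y)$. This is nonzero when
$|y_i|<1/(1-4\delta)$ for all $i$. By Lemma~\ref{lem:polydisc}, $\mu$ is
$(1/2+\delta)$-sector-stable.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:coupling}]
We show that $\mu$ is $K$-summable with $K=4K_0e^{2K_0}C_0$.
Theorem~\ref{thm:criterion}(a) and Lemma~\ref{lem:consequences} then give the
corollary.

Apply the hypothesis to $(a,a')$ and to $(a',a)$, and use
$|\log t|\le|t-1|+|t^{-1}-1|$. This shows that each function of the form
$\phi(x)=\log r_l^{a,a'}(x_{-l})$ satisfies
\begin{equation}\label{eq:log}
\sum_{j\ne l}\max_b|\phi(x^{j\gets b})-\phi(x)|\le2K_0
\qquad\text{for all }x\in Q .
\end{equation}
Given $x,x'\in Q$, let $X_t$ take each coordinate independently from $x'$ with
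probability $t$, and from $x$ otherwise. By \eqref{eq:log},
$\bigl|\frac d{dt}\E\phi(X_t)\bigr|\le2K_0$, and so $|\phi(x)-\phi(x')|\le2K_0$.
Thus the odds at a site, given all other sites, vary by a factor of at most
$e^{2K_0}$. The same is then true of the conditional probabilities.

Now fix $\tau,i,a,a'$ as in Definition~\ref{def:summable}. For $j\ne i$, $b\in Q_j$
and configurations $x$ that agree with $\tau$, put
\[
h_j^b(x)=\begin{cases}
\mu(x^{j\gets b})/\mu(x)&\text{if $j$ is pinned},\\
\mu(x^{j\gets b})/\sum_{b'}\mu(x^{j\gets b'})&\text{if $j$ is free}.
\end{cases}
\]
By the previous paragraph, each $h_j^b$ varies by a factor of at most $e^{2K_0}$.

Suppose that $x'$ is obtained from $x$ by changing one free site $l$. For
$j\neq l$, put
\[
\epsilon_j=\max_b\left|\log
\frac{\mu(x)\,\mu\bigl((x')^{j\gets b}\bigr)}{\mu(x')\,\mu(x^{j\gets b})}\right|.
\]
By \eqref{eq:log} for the letters $x'_l$ and $x_l$, we have
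$\sum_{j\ne l}\epsilon_j\le2K_0$. In passing from $x$ to $x'$, the function
$\log h_j^b$ changes by at most $2\epsilon_j$ if $j\ne l$, and it does not change if
$j=l$. Changing one site at a time, we conclude that for all $x,x'$ that agree
with $\tau$,
\begin{equation}\label{eq:lip}
\sum_{j\ne i}\max_b|\log h_j^b(x)-\log h_j^b(x')|\le4K_0\,d_H(x,x'),
\end{equation}
where $d_H$ is the Hamming distance.

Finally, couple $X\sim\mu(\cdot\mid\tau,x_i=a)$ and
$X'\sim\mu(\cdot\mid\tau,x_i=a')$ so that $\E\,d_H(X,X')\le C_0$. Whether $j$ is
pinned or free,
\[
\E\,h_j^b(X)=\frac{\mu(\tau^{j\gets b},\,x_i=a)}{\mu(\tau,\,x_i=a)},
\]
and likewise for $X'$ and $a'$. Therefore
\[
\left|\frac{r_i^{a,a'}(\tau^{j\gets b})}{r_i^{a,a'}(\tau)}-1\right|
=\frac{|\E\,h_j^b(X)-\E\,h_j^b(X')|}{\E\,h_j^b(X')}
\le e^{2K_0}\,\E\bigl|\log h_j^b(X)-\log h_j^b(X')\bigr| .
\]
Taking the maximum over $b$, summing over $j$ and applying \eqref{eq:lip} gives
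\eqref{eq:summable} with $K=4K_0e^{2K_0}C_0$.
\end{proof}

\end{document}
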